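# Finite-Horizon Reinforcement Learning with a Linear $Q^*$ and a Generative Model Has Polynomial Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

If the optimal action-value function of a horizon-$H$ MDP is linear in $d$ known features and nothing else is assumed, finding a good policy can take $\exp(\Omega(\min\{d,H\}))$ calls to a generative model. We show that the action-gap phenomenon confines this difficulty to atypical problems. We give an algorithm that, with high probability, returns an $\varepsilon$-optimal policy on every such MDP with bounded rewards. Now take any such MDP, perturb its optimal action-value function independently at each stage by a uniformly random linear function of supremum norm at most $\sigma$, and adjust the rewards accordingly. The expected number of calls is then $\tilde O\big(\mathrm{poly}(d,H)\,(\sigma^{-2}+(\sigma\varepsilon)^{-1})\big)$, whatever the dynamics, the features and the number of actions. We also prove lower bounds, with large action sets, for algorithms that are correct on every instance. The dependence on $\sigma$ and $\varepsilon$ is optimal up to logarithms unless $\sigma$ is exponentially small. The cost stays exponential for online learning and for discounted problems with stationary features.

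## 1 Introduction

This paper shows that a correct linear model of the optimal action-value function $Q^*$ is enough to solve typical finite-horizon reinforcement learning (RL) problems from polynomially many calls to a generative model. In the worst case it is not enough. Weisz et al. [1] proved an exponential lower bound, and the problem remains intractable with polynomially many actions [2]. We use "typical" in the sense of the smoothed analysis of Spielman and Teng [3]. The algorithm has to be correct on all problems, and its expected cost has to be polynomial on a small random perturbation of any problem.

The mechanism is the action-gap phenomenon of Farahmand [4]: when nearly tied actions are rare, a greedy policy loses much less than the error of its value estimate. Suppose that we fit $Q^*$ backward in time from rollouts. An error $s$ at the later stages biases the rollouts by about $s$. Linear extrapolation multiplies this bias by a power of $d$, and $H$ repetitions give an exponential factor. If the greedy policy loses only $s^2/\sigma$, however, a polynomially small error is never amplified.

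For one state and two actions, it is easy to see why a perturbation produces the square. If the difference of the two values has density at most $1/\sigma$, an error $s$ changes the decision with probability $O(s/\sigma)$, and the change costs $O(s)$. Three obstacles separate this observation from a theorem. With many actions, the best two can be exponentially close at every state even after the perturbation. The learned policy depends on $Q^*$, so it may steer the system to exactly those states where decisions are close. Finally, the learner does not know whether its problem is typical. We overcome these obstacles with a convexity argument that needs no gap, noise added to the estimates, and a certificate of the loss that can be computed from rollouts.

Earlier polynomial bounds add a structural assumption to the linearity of $Q^*$. Examples are a minimum gap [5, 6], determinism [7], Bellman completeness [8], linearity of every $Q^\pi$ [9] or of $V^*$ [10], coverability [11], and low variance or hypercontractivity [12]. Our perturbed problems need not have any of these properties. Hu et al. [13] obtain fast offline rates from an assumed margin condition. Perturbations have been used to analyze greedy contextual bandits [14], to break ties in tabular MDPs [15], and to smooth linear policies under Bellman completeness [16]. To our knowledge, no smoothed bound was known under the linearity of $Q^*$ alone.

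Several of our tools are borrowed. Backward fitting from rollouts follows Bagnell et al. [17] and Du et al. [5]. The shift argument in Theorem 1 resembles the analysis of Kalai and Vempala [18]. The use of Laplace noise to limit statistical dependence comes from differential privacy [19, 20]. Raising the precision until a certificate succeeds follows Beier and Vöcking [21].

Theorem 1 gives the certificate and shows that its expectation is quadratic in the error. Theorem 2, our main result, turns this into a polynomial smoothed bound. Theorem 3 gives the lower bounds.

## 2 Notations

An MDP with horizon $H$ has disjoint standard Borel state spaces $\mathcal X_1,\dots,\mathcal X_H$, a finite action set $\mathcal A$ of any size, and an initial distribution $\rho$ on $\mathcal X_1$. A *call* to the generative model at a pair $z\in\mathcal X_h\times\mathcal A$ returns a random reward in $[-1,1]$. If $h<H$, it also returns a next state drawn from $P_h(\cdot|z)$. We add a pair $z_0$ at stage $0$, with zero reward and next-state distribution $\rho$.

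A policy $\pi$ is a measurable map from states to actions. We write $\mathbb E_z^\pi$ for the expectation over a trajectory $(X_k)$ that starts with $z$ and then follows $\pi$. The functions $Q^\pi$, $Q^*$ and $V^*$ are the usual undiscounted ones, and the performance loss is
$$\mathrm{Loss}(\pi)\triangleq Q^*(z_0)-Q^\pi(z_0).$$
Telescoping the Bellman equation gives, for $z$ at stage $h\ge0$,
$$Q^*(z)-Q^\pi(z)=\mathbb E_z^\pi\sum_{k>h}\big[V^*(X_k)-Q^*(X_k,\pi(X_k))\big].\tag{1}$$

The learner knows linear spaces $\mathcal F_h$ of bounded measurable functions on $\mathcal X_h\times\mathcal A$, each of dimension at most $d$. The MDP is *realizable* if the stage-$h$ restriction $Q^*_h$ belongs to $\mathcal F_h$ for every $h$. A learner is *$(\varepsilon,\delta)$-sound* if, on every realizable MDP, it stops almost surely and returns a policy that has loss at most $\varepsilon$ with probability at least $1-\delta$. Its number of calls is denoted by $N$.

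We take coordinates from a barycentric spanner [22]. Let $\phi$ be the feature vector formed by a basis of $\mathcal F_h$. Choose $\dim\mathcal F_h$ *anchors* $z_{h,i}$ for which $|\det[\phi(z_{h,i})]_i|$ is at least half of its supremum. By Cramer's rule, the functions $\psi_{h,i}\in\mathcal F_h$ defined by $\psi_{h,i}(z_{h,j})=\mathbb I\{i=j\}$ satisfy $\|\psi_{h,i}\|_\infty\le2$. At stage $h$, put
$$Q_\theta\triangleq\sum_i\theta_i\psi_{h,i},\qquad V_\theta(x)\triangleq\max_aQ_\theta(x,a),$$
and let $\pi_\theta$ be greedy for $Q_\theta$, with ties broken in a fixed order. In a realizable MDP, $Q_h^*$ has the parameter $\theta_h^*=(Q^*(z_{h,i}))_i$. We regard $z_0$ as the only anchor of stage $0$.

The total variation distance is denoted by $\mathrm{TV}$ and the coordinate vectors by $e_i$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Smoothed Action-Gap Theorem

An arbitrary perturbation of the rewards would destroy realizability. For fixed dynamics, the Bellman equation puts the realizable mean rewards in one-to-one correspondence with $\mathcal F_1\times\dots\times\mathcal F_H$, so we perturb in these coordinates.

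**Definition 1** ($\sigma$-Perturbation). *Let $0<\sigma\le1/4$. A base MDP is a realizable MDP with rewards in $[-1/2,1/2]$. Denote its optimal value functions by $\bar Q$ and $\bar V$. Draw $U_1,\dots,U_H$ independently, with $U_h$ uniform on $\{u\in\mathcal F_h:\|u\|_\infty\le\sigma\}$. Put $Q_h=\bar Q_h+U_h$ and $V_h=\max_aQ_h(\cdot,a)$. The $\sigma$-perturbation keeps the dynamics and adds to the reward at each stage-$h$ pair $z$ the number*
$$U_h(z)-\int(V_{h+1}-\bar V_{h+1})\,\mathrm dP_h(\cdot|z),$$
*where the integral is omitted for $h=H$.*

The rewards move by at most $2\sigma$, and the Bellman equation shows that the new optimal action-value function is $Q$. The definition involves neither a basis nor a condition number of the features. The learner cannot apply this perturbation itself, because it depends on $\bar Q$.

Our upper bounds use only the following properties, which also allow the dynamics to be perturbed.

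**Assumption A1 (Smoothness).** The MDP is random and realizable, with fixed state spaces, action set, $(\mathcal F_h)$ and $\rho$. For some $\lambda\in(0,1]$:

1. The functions $Q_1^*,\dots,Q_H^*$ are independent, and $\mathrm{TV}(Q_h^*,Q_h^*+u)\le\|u\|_\infty/\lambda$ for all $u\in\mathcal F_h$.
2. The law of the response to a call at stage $h$ is a fixed measurable function of the pair called and of $(Q_h^*,Q_{h+1}^*)$, where $Q^*_{H+1}=0$.
3. If $Q_h^*$ is held fixed and $Q_{h+1}^*$ changes from one possible value $g$ to another $g'$, each $P_h(\cdot|z)$ moves by at most $\|g-g'\|_\infty/\lambda$ in total variation.

A $\sigma$-perturbation satisfies A1 with $\lambda=2\sigma/d$. Only the inequality in the first item needs an argument. For $\|u\|_\infty\le2\sigma$, the ball of radius $\sigma$ and its translate by $u$ both contain the ball with center $u/2$ and radius $\sigma-\|u\|_\infty/2$. The two uniform distributions are therefore at distance at most $1-(1-\|u\|_\infty/2\sigma)^d\le d\|u\|_\infty/(2\sigma)$. For larger $u$ the bound is trivial.

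In place of the action-gap, we use the *certificate*
$$D_s(x,\theta)\triangleq\max_{i,\pm}\big[V_{\theta\pm se_i}(x)-Q_{\theta\pm se_i}(x,\pi_\theta(x))\big],$$
taken to be zero at a stage with $\mathcal F_h=\{0\}$. It does not involve $Q^*$, and computing it takes at most $2d+1$ maximizations over the actions.

**Theorem 1.** *Let $\pi$ be the policy that uses $\pi_{\theta_k}$ at each stage $k$, and let $z$ be a fixed pair at stage $h\ge0$.*

*(a) We always have $0\le D_s\le4s$. In a realizable MDP, if $\|\theta_k-\theta_k^*\|_1\le s_k$ for all $k>h$, then*
$$0\le Q^*(z)-Q^\pi(z)\le\mathbb E_z^\pi\sum_{k>h}D_{s_k}(X_k,\theta_k).$$

*(b) Let Assumption A1 hold, and let $\theta_m=\theta_m^*+u_m$ for deterministic vectors $u_m$. Then for all $k>h$ and $s>0$,*
$$\mathbb E\big[\mathbb E_z^\pi D_s(X_k,\theta_k)\big]\le\frac{16\,d\,s^2}{\lambda},$$
*where the outer expectation is over the MDP.*

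*Proof.* Fix $x$ and $\theta$, and let $F(u)=V_{\theta+u}(x)-Q_{\theta+u}(x,\pi_\theta(x))$. This function is convex and nonnegative, and $F(0)=0$.

**Part (a):** Moving $u$ from $0$ to $\pm se_i$ changes each of the two terms of $F$ by at most $2s$, so $D_s\le4s$. By convexity, the maximum of $F$ on the $\ell_1$-ball of radius $s$ is attained at a vertex, so it equals $D_s(x,\theta)$. At stage $k$ we have $F(\theta_k^*-\theta)=V^*(x)-Q^*(x,\pi_\theta(x))$. The claim follows from (1).

**Part (b):** Let $W_i(x,\theta)=V_\theta(x)-V_{\theta-se_i}(x)$, so that $|W_i|\le2s$. Since $F\ge0$,
$$D_s(x,\theta)\le\sum_i\big[F(se_i)+F(-se_i)\big]=\sum_i\big[W_i(x,\theta+se_i)-W_i(x,\theta)\big].\tag{2}$$

Condition on all $Q_m^*$ with $m\ne k$. The actions and transitions that produce the state-action pair at stage $k-1$ do not involve $Q_k^*$. We may therefore condition on that pair too, without changing the law of $Q_k^*$.

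Fix $i$. We couple two copies $(X,\Theta)$ and $(X',\Theta')$ of $(X_k,\theta_k)$ under this conditional law. By the first item of A1, we can arrange that $\Theta'=\Theta+se_i$ except with probability $2s/\lambda$. On that event, the third item lets us arrange that $X'=X$ except with conditional probability $2s/\lambda$. For $k=1$ we simply take $X'=X$. Hence
$$\mathbb E\big[W_i(X,\Theta+se_i)-W_i(X',\Theta')\big]\le4s\cdot\frac{4s}{\lambda}.$$
Summing over $i$ and using (2) finishes the proof. $\square$

Together, the two parts show that errors of $\ell_1$-norm at most $s$, chosen independently of the MDP, cause an expected loss of at most $16dHs^2/\lambda$. This is the exponent that Theorem 1 of [4] gives for two actions under an assumed action-gap regularity with $\zeta=1$. Here the number of actions is arbitrary and no concentrability coefficient appears. The errors of a learning algorithm do depend on the MDP, however, and the next section deals with this.

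## 4 Application of the Smoothed Action-Gap Theorem to Learning

The algorithm makes passes with radii $s=2^{-1},2^{-2},\dots$, using fresh samples each time. It returns the policy of the first pass that accepts. The pass with radius $s$ uses
$$\ell=\ln\frac{7dH}{\delta s^3},\quad B=128d^2H^2\ell,\quad\tau(w)=\frac{w}{2dH\ell},\quad\alpha=\frac{\tau(s)}{16d},\quad n=\Big\lceil\frac{2H^2\ell}{\alpha^2}\Big\rceil.$$
It computes parameters $\theta_h$ with confidence radii $s_h$, and it maintains a working radius $w_h$.

**One pass.** Set $w_H=s$. For $h=H,\dots,1$:

1. From each anchor $z_{h,i}$, run $n$ rollouts that follow $\pi_{\theta_k}$ at every stage $k>h$. Let $y_{h,i}$ be their average total reward. Average $\sum_{k>h}D_{s_k}(X_k,\theta_k)$ over the same rollouts, and let $\hat C_h$ be the sum of these averages over the anchors.
2. If $\hat C_h\le\tau(w_h)/2$, set $s_h=w_{h-1}=w_h$. Otherwise raise an *alarm*, and set $s_h=Bw_h$ and $w_{h-1}=B^2w_h$.
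3. Set $\theta_h=y_h+H\tau(s_h)\,\xi_h$, where the coordinates of $\xi_h$ are independent with density $e^{-|t|}/2$.

Finally, compute $\hat C_0$ as in Step 1 from $n$ rollouts started at $z_0$. The pass accepts the policy $(\pi_{\theta_h})_h$ if
$$\hat\varepsilon\triangleq\hat C_0+2\alpha w_0\le\varepsilon.$$

The algorithm needs neither $\sigma$ nor $\lambda$.

**Theorem 2** (Polynomial Smoothed Complexity). *For $\varepsilon,\delta\in(0,1)$, the algorithm is $(\varepsilon,\delta)$-sound. Under Assumption A1, with $L=\ln\frac{3dH}{\lambda\varepsilon\delta}$,*
$$\mathbb E[N]=O\Big((dH)^{20}L^9\Big(\frac1{\lambda^2}+\frac1{\lambda\varepsilon}\Big)\Big).$$
*In particular, on the $\sigma$-perturbation of any base MDP,*
$$\mathbb E[N]=O\Big((dH)^{22}\Big(\frac1{\sigma^2}+\frac1{\sigma\varepsilon}\Big)\ln^9\frac{3dH}{\sigma\varepsilon\delta}\Big).$$
*The expectations are over the MDP, the samples and the algorithm's noise.*

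*Proof.* For the analysis, imagine that every pass is run, whether or not an earlier one accepted. We first study a single pass. Note that $s_h\ge s$, that $s_k\le w_h$ for $k>h$, and that
$$4dHw=\tau(Bw)/16\qquad\text{for all }w>0.\tag{3}$$

**Soundness:** Fix a realizable MDP. Let $C_h$ be the expectation of $\hat C_h$ given the MDP and the computations at the stages after $h$. Let $G$ be the event that, for all stages and anchors:

- $y_{h,i}$ is within $\alpha$ of its conditional mean;
- the average certificate sum is within $2\alpha w_h$ of its conditional mean;
- $|\xi_{h,i}|\le\ell$.

Total rewards lie in $[-H,H]$ and certificate sums lie in $[0,4Hw_h]$. Hoeffding's inequality and a union bound give
$$\mathbb P(G^c)\le7dHe^{-\ell}=\delta s^3.$$
On $G$ we have $|\hat C_h-C_h|\le2d\alpha w_h\le\tau(w_h)/8$.

We claim that on $G$, for every $h\ge1$,
$$\|y_h-\theta_h^*\|_1\le\tau(s_h)\qquad\text{and}\qquad\|\theta_h-\theta_h^*\|_1\le s_h.\tag{4}$$
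Suppose that this holds at the stages after $h$. Theorem 1(a) then gives
$$\|y_h-\theta_h^*\|_1\le d\alpha+C_h\le\tau(s_h)/16+C_h.$$
Without an alarm at $h$, we have $C_h\le\frac58\tau(s_h)$. With an alarm, $C_h\le4dHw_h=\tau(s_h)/16$ by (3). In both cases the first inequality in (4) holds. The second follows because $\tau(s_h)\le s_h/2$ and the added noise has $\ell_1$-norm at most $dH\ell\,\tau(s_h)=s_h/2$.

By (4) and Theorem 1(a), the loss on $G$ is at most $C_0\le\hat\varepsilon$. The probability that some pass accepts a policy with loss above $\varepsilon$ is thus at most $\sum_{m\ge1}\delta8^{-m}<\delta$.

A pass with $r$ alarms always satisfies
$$\hat\varepsilon\le5Hw_0=5HB^{2r}s.\tag{5}$$
Since $r\le H$ and $B$ is logarithmic in $1/s$, every pass with small enough $s$ accepts. This proves soundness.

**Decoupling:** Now let A1 hold. Let $\mathcal H_j$ be the $\sigma$-algebra generated by $Q_j^*,\dots,Q_H^*$ and by the computations of the pass at stages $H,\dots,j$. Let $\mathcal H_{H+1}$ be trivial. By the first two items of A1, the functions $Q_1^*,\dots,Q_{j-1}^*$ are independent of $\mathcal H_j$.

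Fix $0\le h<j\le H+1$. Put $w=w_{j-1}$, which is $\mathcal H_j$-measurable, and define
$$\Phi_h(\theta_{h+1},\dots,\theta_{j-1})=\sum_i\sum_{h<k<j}\mathbb E^\pi_{z_{h,i}}D_w(X_k,\theta_k),$$
where $\pi$ is greedy for the listed parameters. This function depends on the MDP only through $Q_1^*,\dots,Q_{j-1}^*$. Let $E_h$ be the event that, at every stage $k$ with $h<k<j$, there is no alarm and $\|y_k-\theta_k^*\|_1\le\tau(w)$.

Define $\theta_k'=\theta_k^*+H\tau(w)\xi_k'$ with fresh Laplace vectors $\xi_k'$. Condition on the MDP and on everything before Step 3 of stage $k$. Suppose that the conditions defining $E_h$ hold at stages $k,\dots,j-1$. Then $\theta_k$ and $\theta_k'$ are Laplace vectors with the same scale $H\tau(w)$, and their centers are at $\ell_1$-distance at most $\tau(w)$. The density of $\theta_k$ is therefore at most $e^{1/H}$ times that of $\theta_k'$.

Use this to replace $\theta_{h+1}$, which was drawn last, by $\theta_{h+1}'$, and then drop the conditions on that stage. Repeat for $k=h+2,\dots,j-1$. Since $\Phi_h\ge0$ and there are at most $H$ replacements,
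$$\mathbb E\big[\mathbb I_{E_h}\Phi_h(\theta)\,\big|\,\mathcal H_j\big]\le e\,\mathbb E\big[\Phi_h(\theta')\,\big|\,\mathcal H_j\big]\le\frac{44\,d^2Hw^2}{\lambda}.\tag{6}$$
For the last inequality, we conditioned on the vectors $\xi_k'$ and used the independence from $\mathcal H_j$. Theorem 1(b) then applies to each of the at most $dH$ terms.

**Alarms:** Suppose that $j=H+1$ or that an alarm was raised at stage $j$. Then $s_k\le w/B$ for all $k\ge j$. By (3), these stages contribute at most $\tau(w)/16$ to any $C_h$ with $h<j$.

If $G$ holds and the next alarm is at stage $h$, then $E_h$ holds by (4), and
$$\Phi_h(\theta)\ge\hat C_h-\frac{\tau(w)}8-\frac{\tau(w)}{16}>\frac{\tau(w)}4.$$
Apply Markov's inequality with (6), and sum over $h$. With $M\triangleq3dHB$, we get
$$\mathbb P\big(G\text{ and a further alarm}\,\big|\,\mathcal H_j\big)\le H\cdot\frac{44d^2Hw^2}{\lambda}\cdot\frac{8dH\ell}{w}\le\frac{Mw}{\lambda}.\tag{7}$$

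Let $p_r$ be the probability of at least $r$ alarms. After the $r$-th alarm the working radius is $B^{2r}s$, so (7) gives
$$p_{r+1}\le\delta s^3+p_r\min\{1,MB^{2r}s/\lambda\}.$$
Starting from $p_0=1$, we obtain
$$p_3\le3\delta s^3+(MB^2s/\lambda)^3.\tag{8}$$

**Rejection:** By (5), a pass with at most two alarms can reject only if $5HB^4s>\varepsilon$. Assume this inequality. By (7), the probability that $G$ holds and some alarm occurs is at most
$$\frac{Ms}{\lambda}\le\frac{5HMB^4s^2}{\lambda\varepsilon}.$$
If $G$ holds and no alarm occurs, take $j=H+1$ and $h=0$ above. Then $E_0$ holds and
$$\hat\varepsilon\le\Phi_0(\theta)+4\alpha s\le\Phi_0(\theta)+s^2.$$
By (6) and Markov's inequality, this case contributes at most $45d^2Hs^2/(\lambda\varepsilon)$ to the probability of rejection. Combining these bounds with (8),
$$\mathbb P(\text{reject})\le4s^3+\min\Big\{1,\frac{MB^2s}{\lambda}\Big\}^3+\mathbb I\{5HB^4s>\varepsilon\}\,\frac{6HMB^4s^2}{\lambda\varepsilon}.\tag{9}$$

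**Expected cost:** In pass $m$ we have $s=2^{-m}$ and $\ell=O(L+m)$. The pass makes at most $(dH+1)(H+1)n=O((dH)^6(L+m)^34^m)$ calls. Pass $m+1$ is needed only if pass $m$ rejects, so
$$\mathbb E[N]=O\Big((dH)^6\Big[L^3+\sum_{m\ge1}(L+m)^3\,4^m\,\mathbb P(\text{pass }m\text{ rejects})\Big]\Big).$$
We bound the contribution of each term of (9) to the sum.

The first term contributes $O(L^3)$.

For the second, note that $MB^2=O((dH)^7(L+m)^3)$, and let $m_0=\lceil\log_2((dH)^7L^3/\lambda)\rceil=O(L)$. The indices $m\le m_0$ contribute $O(L^34^{m_0})$. The index $m_0+r$ contributes $O(L^34^{m_0}(1+r)^{12}2^{-r})$, which is summable in $r$. The total is $O((dH)^{14}L^9/\lambda^2)$.

The third term vanishes unless $2^m<5HB^4/\varepsilon$, which forces $m=O(L)$. For these indices, $HMB^4=O((dH)^{12}L^5)$. The total is $O((dH)^{12}L^9/(\lambda\varepsilon))$.

This proves the first bound. The second follows by taking $\lambda=2\sigma/d$. $\square$

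We have not tried to reduce the degree in $d$ and $H$. Given the anchors, the work per call is polynomial in $d$, apart from $O(d)$ maximizations of a linear function over the actions.

Theorem 2 should be read against the lower bounds of [1, 2]. Fix any base MDP, which may be a rescaled hard instance from those papers. By Markov's inequality, all but a fraction $\eta$ of its $\sigma$-neighborhood is solved with an expected number of calls polynomial in $d,H,1/\sigma,1/\varepsilon$ and $1/\eta$. Moreover, for $\varepsilon\le\sigma$ the cost grows like $1/\varepsilon$, up to logarithms. The fast rate associated with the action-gap phenomenon thus holds on average over every such neighborhood, with no assumption on the gaps.

## 5 Lower Bounds

We now show that the dependence on $\sigma$ and $\varepsilon$ is the right one, and that Theorem 2 fails in two neighboring settings. An *online* learner can only follow trajectories started from $\rho$. In the *discounted* setting there is one state space and one space $\mathcal F\ni Q^*$. Its $\sigma$-perturbation uses a single $U$, and the integral in Definition 1 is multiplied by the discount factor $\gamma$. Soundness is defined as before.

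**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $d\ge5$, $H\ge1$, $\varepsilon\le1/50$, $\delta\le1/10$ and $\sigma\le1/1320$. For each item below there is a base MDP on whose $\sigma$-perturbation every $(\varepsilon,\delta)$-sound learner satisfies the stated bound.*

*(a) With a generative model, $\mathbb E[N]\ge c\min\{\sigma^{-2},4^H,e^{cd}\}$.*

*(b) For online learners, $\mathbb E[N]\ge c\min\{2^H,e^{cd}\}$.*

*(c) In the discounted setting with $\gamma=1/2$ and a generative model, $\mathbb E[N]\ge ce^{cd}$.*

*(d) With a generative model and $\varepsilon\le\sigma/2$, $\mathbb E[N]\ge c/(\sigma\varepsilon)$.*

*The MDPs in (a)–(c) have $e^{\Theta(d)}$ actions, and the one in (d) has two.*

*Proof.* We adapt the constructions of Weisz et al. [1] and Wang et al. [12] so that they survive every small perturbation.

**The function space:** Choose unit vectors $v_0,\dots,v_A\in\mathbb R^{d-2}$, with $A=1+\lfloor e^{(d-4)/400}\rfloor$, such that:

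- $v_0$ is orthogonal to the others;
- $|\langle v_a,v_b\rangle|\le1/10$ for $a\ne b$;
- $\langle v_1,v_2\rangle=1/10$.

By Hoeffding's inequality and a union bound, normalized random sign vectors in the first $d-4$ coordinates serve as $v_2,\dots,v_A$ with positive probability. We then take $v_1=v_2/10+\sqrt{0.99}\,e_{d-3}$ and $v_0=e_{d-2}$.

States and actions are indexed by $\{0,\dots,A\}$, and the initial state is $0$. Put $\kappa(i,a)=\langle v_i,v_a\rangle\mathbb I\{i\ne a\}$. Let $\mathcal F$ consist of the functions
$$f(i,a)=\langle v_a,x\rangle+y\,\kappa(i,a)+b,\qquad x\in\mathbb R^{d-2},\quad y,b\in\mathbb R.$$
Here $y=10(f(1,2)-f(2,2))$, so $|y|\le20\|f\|_\infty$. For $j\ge1$, define a linear map $T_j:\mathcal F\to\mathcal F$ by
$$(T_jf)(i,a)=f(j,j)+y\langle v_a,v_j\rangle.$$
Then $(T_jf)(i,a)=f(a,j)$ for $a\ne j$. The function $T_jf$ has $y$-coefficient zero, so further applications of $T_j$ give the constant $(T_jf)(j,j)$. Hence $\|T_j^kf\|_\infty\le21\|f\|_\infty$ for all $k\ge1$.

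Let
$$f_0(i,a)=2\kappa(i,a)-\tfrac12\mathbb I\{a\ne0\},\qquad f_j(i,a)=f_0(i,a)+\tfrac12+\langle v_a,v_j\rangle\quad(j\ge1).$$
For each $j\ge0$ we have $\|f_j\|_\infty\le1.2$, and under $f_j$ action $j$ beats every other action by at least $0.3$ in every state. Also $f_j-\frac12T_jf_j=f_0$ for $j\ge1$.

**The alternatives:** Fix any $u_1,\dots,u_K\in\mathcal F$ of norm at most $1/330$. Put $\Delta_h=u_h-\frac12u_{h+1}(0,0)$ for $h<K$, and $\Delta_K=u_K$. Define
$$g_h^0=f_0+u_h,\qquad g_h^j=f_j+\sum_{k=0}^{K-h}2^{-k}T_j^k\Delta_{h+k}\quad(j\ge1).$$
The sum has norm at most $22\cdot1.5/330=0.1$. So for every $j\ge0$, action $j$ maximizes $g_h^j$ with a margin of at least $0.1$. For $h<K$, let
$$r_h^j(i,a)=g_h^j(i,a)-\tfrac12\max_{a'}g_{h+1}^j(a,a').$$
Since $g_{h+1}^0(a,0)=u_{h+1}(0,0)$, we have $r_h^0=f_0+\Delta_h$. For $j\ge1$ and $a\ne j$,
$$r_h^j(i,a)=\big(g_h^j-\tfrac12T_jg_{h+1}^j\big)(i,a)=(f_0+\Delta_h)(i,a)=r_h^0(i,a).\tag{10}$$

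We now define MDPs $\mathsf M_0,\dots,\mathsf M_A$ in each setting.

(a) Let $K\le H$ be the largest integer with $\sigma\le2^{-K-1}/330$. Action $a$ leads to state $a$. The reward at stage $h<K$ is $2^{-h-1}r_h^j$. At stage $K$ it is $Z+2^{-K-1}u_K$, where $Z=\pm\frac12$ has mean $2^{-K-1}f_j$. Later stages have zero rewards and $\mathcal F_h=\{0\}$. Then $Q_h^*=2^{-h-1}g_h^j$ for $h\le K$.

(b) Let $K=H$. Action $a$ leads to state $a$ with probability $1/2$. Otherwise it leads to an absorbing state where rewards and features vanish. The reward is $r_h^j/4$ for $h<H$ and $g_H^j/4$ at stage $H$. Then $Q_h^*=g_h^j/4$.

(c) Let $K=\infty$ and $u_h=u$ for all $h$, so that $g^j$ and $r^j$ do not depend on $h$. Action $a$ leads to state $a$, and the reward is $r^j/4$. Then $Q^*=g^j/4$.

In each setting, the base MDP is $\mathsf M_0$ with all $u_h=0$. Every outcome of its $\sigma$-perturbation is $\mathsf M_0$ for some admissible $(u_h)$, which we now fix.

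**Indistinguishability:** Write $\mathbb P_j$ and $\mathbb E_j$ for probability and expectation in $\mathsf M_j$. Let $n=10\,\mathbb E_0[N]$, which we may assume finite. In $\mathsf M_j$, a policy whose first action is not $j$ loses at least $1/40>\varepsilon$.

Let $E$ be the event that $N\le n$ and the returned policy starts with action $0$. Soundness and Markov's inequality give $\mathbb P_0(E)\ge0.8$. Let $E_j$ be the part of $E$ on which action $j$ is never called. Averaging over $j\ge1$ gives an index with $\mathbb P_0(E_j)\ge0.8-n/A$. Soundness in $\mathsf M_j$ gives $\mathbb P_j(E_j)\le0.1$.

Modify the simulator of $\mathsf M_j$ so that it answers calls with action $j$ as $\mathsf M_0$ does. This does not change the probability of $E_j$. By (10), the modified simulator differs from that of $\mathsf M_0$ only at stage $K$. Let $t$ be the total variation distance between the two runs, stopped after at most $n$ calls. Then
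$$n/A+t\ge0.7.$$
In (a), each call has Kullback–Leibler divergence $O(4^{-K})$, so Pinsker's inequality gives $t=O(2^{-K}\sqrt n)$. In (b), a trajectory reaches stage $H$ unabsorbed with probability at most $2^{1-H}$, so $t\le2^{1-H}n$. In (c), $t=0$. These estimates give the three bounds for every outcome of the perturbation.

**Part (d):** Use one state at the first stage, actions $a=\pm1$ and $\mathcal F_1=\{a\mapsto qa:q\in\mathbb R\}$. The later stages are trivial. The base reward is $aZ$, where $Z=\pm\frac12$ is fair. The perturbed reward is $a(Z+q)$, with $q$ uniform on $[-\sigma,\sigma]$.

Changing the mean of $Z$ to $-2q$ gives a realizable MDP with the opposite optimal action, at divergence $O(q^2)$ per call. For $|q|\ge\varepsilon$, soundness and the inequalities of Markov and Pinsker give $\mathbb E[N\mid q]=\Omega(q^{-2})$, as above. Finally,
$$\frac1\sigma\int_\varepsilon^\sigma q^{-2}\,\mathrm dq\ge\frac1{2\sigma\varepsilon}.\qquad\square$$

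Suppose that $\sigma^{-2}\le\min\{4^H,e^{cd}\}$. In the parameter range of Theorem 3, parts (a) and (d) together with Theorem 2 then determine the smoothed complexity of sound learning. It is $\sigma^{-2}+(\sigma\varepsilon)^{-1}$, up to logarithms and a polynomial in $d$ and $H$. As $\sigma\to0$, part (a) recovers an exponential worst-case bound.

## 6 Conclusion

We showed that finite-horizon RL with a linear $Q^*$ and a generative model has polynomial smoothed complexity, under realizability-preserving perturbations that are independent across stages. The action-gap phenomenon was introduced to explain fast rates of convergence. Here it also stops the amplification of errors across stages, which is the source of the exponential worst case. The learner does not have to assume the phenomenon, because it can certify it from rollouts.

Several questions remain. The correct powers of $d$ and $H$ are unknown. Our lower bounds for online and discounted problems use many actions and soundness on every instance, and we have not determined what happens without these two conditions. It would also be valuable to know which nonlinear models admit a certificate like the one in Theorem 1.
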